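# The exact complexity of proximal point methods in nonreflexive Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, in every nonreflexive Banach space, the best residual that a deterministic method can guarantee after $n$ inexact proximal steps with prescribed regularization parameters, over all maximal monotone operators of class (NI) with a zero in the unit ball. The answer does not depend on the space, but it depends strongly on which of the two usual squared-norm proximal steps is used. With Bregman steps it equals the smallest parameter, so that no method improves on a single Tikhonov step. With metric steps it is given by an explicit recursion. For a constant parameter $\lambda$ it is asymptotic to $2\lambda/n$, twice the Hilbert space value. An anchored method achieves this bound in every Banach space as its tolerances tend to zero. We also answer a question of Iusem and Resmerita negatively, in every space containing $\ell_1$ isometrically.

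**Key words:** Proximal point method, $\varepsilon$-duality mapping, nonreflexive Banach space, Halpern iteration, oracle complexity.

**AMS Subject classification:** 90C48; 47H05; 90C60; 46B10.

## 1 Introduction

This paper is concerned with how fast a zero of a maximal monotone operator $T:X\to\mathcal P(X^*)$ can be approximated by proximal steps when the Banach space $X$ is not reflexive. The quality of a point $x$ is measured by its residual $d(0,T(x))$. Outside Hilbert spaces the proximal step has two standard forms,
$$w^*\in T(x)+\lambda J(x)\qquad\text{and}\qquad 0\in T(x)+\lambda J(x-w),$$
where $J$ is the duality mapping. We call them Bregman steps and metric steps, and we find the exact worst-case complexity of each.

The Hilbert space theory goes back to Rockafellar [20], and there the two steps are equivalent. Suppose that $T$ has a zero in the unit ball. Kim [9] and Lieder [12] showed that Halpern's anchored iteration [5] reaches the residual $\lambda/n$ after $n$ steps with parameter $\lambda$. Park and Ryu [18] proved that no deterministic method does better.

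For nonexpansive maps in normed spaces, bounds of order $1/n$ are due to Sabach and Shtern [21]; see [1], [2], [11] for refinements. These results do not cover monotone operators from $X$ to $X^*$, whose resolvents need not be nonexpansive. For such operators, Kohsaka and Takahashi [10] studied anchored Bregman steps, and Ohsawa and Takahashi [17] combined metric steps with projections. Both works require a uniformly convex and smooth space.

Iusem and Resmerita [6] carried the method with Bregman steps to nonreflexive spaces, replacing $J$ by the enlargement $J_\varepsilon$ of Gossez [4]. For convex minimization they needed only bounded parameters $\lambda_k$. For monotone operators they had to assume $\lambda_k\to0$, which gives up the main advantage of proximal methods over Tikhonov regularization. They left open whether the differences of consecutive dual iterates tend to zero, which would remove that assumption.

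We show that this difficulty belongs to the Bregman step itself, and that the metric step is free from it. Put $t_0=0$ and
$$t_k=\max_{0\le\sigma\le1}\Big\{(1-\sigma^2)\,t_{k-1}+\frac{\sigma}{\sqrt{\lambda_k}}\Big\},\qquad \Lambda_k=\sum_{j=1}^k\frac1{\lambda_j}. \tag{1}$$
Let $\rho_n^B(X)$ and $\rho_n^M(X)$ be the best residuals that deterministic methods can guarantee with $n$ Bregman steps, respectively $n$ metric steps, with parameters $\lambda_1,\dots,\lambda_n$. The guarantee must hold for all maximal monotone operators of class (NI) with a zero in the unit ball, and for all solutions of the steps within the positive tolerances chosen by the method. Our main result is that **in every nonreflexive Banach space**
$$\rho_n^B(X)=\min_{k\le n}\lambda_k,\qquad\qquad \rho_n^M(X)=\frac1{t_n^2}. \tag{2}$$
For $\lambda_k\equiv1$ the first sequence is constant. The second is $1,\ 16/25,\ 400/841,\dots$ and behaves like $2/n$.

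The upper bound $1/t_n^2$ comes from one anchored method, which works in every Banach space and whose weights depend neither on $n$ nor on the space. We prove moreover that
$$\frac1{\Lambda_n}\le\rho_n^M(X)\le\frac1{t_n^2}\le\frac2{\Lambda_n}$$
in every infinite-dimensional space. Finally, in $\ell_1$ the value $1/t_n^2$ cannot be improved even by steps that use $w$ and $w^*$ together. To our knowledge, no convergence rate for general monotone operators of class (NI) in nonreflexive spaces has been published.

Section 2 fixes the computational model and collects auxiliary results. Section 3 treats Bregman steps, for which the worst case already occurs in convex optimization. Section 4 presents the anchored method, and Section 5 proves its optimality.

## 2 Preliminaries

Let $X$ be a real Banach space and $h(x)=\frac12\|x\|^2$. For $\varepsilon>0$, the $\varepsilon$-subdifferential of $h$ is
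$$J_\varepsilon(x)=\Big\{\xi\in X^*:\tfrac12\|x\|^2+\tfrac12\|\xi\|^2\le\langle\xi,x\rangle+\varepsilon\Big\}.$$
If $v\in\lambda J_\varepsilon(u)$, $a=\|v\|$ and $\nu=\lambda\|u\|$, then
$$\langle v,u\rangle\ge\frac{a^2+\nu^2}{2\lambda}-\lambda\varepsilon,\qquad|\nu-a|\le\lambda\sqrt{2\varepsilon},\qquad\nu^2\ge a^2-2\lambda a\sqrt{2\varepsilon}. \tag{3}$$
The first inequality is the definition. The second follows from $\langle v,u\rangle\le a\nu/\lambda$, and the third from $\nu^2\ge a^2+2a(\nu-a)$.

We write $G(T)$ for the graph of $T$. A maximal monotone operator is of class (NI), in the sense of Simons [23], if
$$\inf_{(y,y^*)\in G(T)}\langle y-x^{**},y^*-x^*\rangle\le0\qquad\forall(x^{**},x^*)\in X^{**}\times X^*. \tag{4}$$
This class contains all maximal monotone operators on reflexive spaces, and the subdifferentials of all proper, convex and lower semicontinuous functions (see [4], [19]).

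A *proximal step* with data $w\in X$, $w^*\in X^*$, parameter $\lambda>0$ and tolerance $\varepsilon>0$ consists of finding
$$(x,\eta)\in G(T)\quad\text{such that}\quad w^*-\eta\in\lambda J_\varepsilon(x-w). \tag{5}$$
It is a *Bregman step* if $w=0$, and a *metric step* if $w^*=0$.

**Proposition 2.1.** *A maximal monotone operator is of class (NI) if and only if (5) has a solution for all $w$, $w^*$, $\lambda>0$ and $\varepsilon>0$.*

Proof: See Corollary 3.7 in [13]. □

Fix positive parameters $\lambda_1,\lambda_2,\dots$. An *$n$-step method* is any deterministic rule of the following kind. For $k=1,\dots,n$ it chooses $(w_k,w_k^*,\varepsilon_k)$ as a function of the previous answers, and receives as its answer some solution $(x_k,\eta_k)$ of (5) with parameter $\lambda_k$. It then outputs a point $\hat x\in X$, again as a function of the answers. No continuity or linear span condition is imposed.

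The *worst-case residual* of the method for the radius $R$ is the supremum of $d(0,T(\hat x))$, with $d(0,\emptyset)=+\infty$. The supremum is taken over all maximal monotone $T$ of class (NI) having a zero of norm at most $R$, and over all valid answers. Let $\rho_n(X)$ be the infimum of this quantity over all $n$-step methods when $R=1$. The numbers $\rho_n^B(X)$ and $\rho_n^M(X)$ are defined in the same way, allowing only Bregman steps or only metric steps. Replacing $T$ by $R\,T(\cdot/R)$ and $\varepsilon$ by $R^2\varepsilon$ shows that for a general radius all three infima are multiplied by $R$.

The recursion (1) can be made explicit. With $q_k=4\lambda_kt_{k-1}^2$,
$$t_k=t_{k-1}\Big(1+\frac1{q_k}\Big)\ \text{ if }q_k>1,\qquad t_k=\frac1{\sqrt{\lambda_k}}\ \text{ if }q_k\le1. \tag{6}$$
Hence $\lambda_k(t_k^2-t_{k-1}^2)$ equals $\frac12+\frac1{4q_k}$ in the first case and $1-\frac{q_k}4$ in the second. So $\{t_k\}$ is increasing, and
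$$\frac1{2\lambda_k}\le t_k^2-t_{k-1}^2\le\frac1{\lambda_k},\qquad \frac{\Lambda_k}2\le t_k^2\le\Lambda_k. \tag{7}$$
If $\lambda_k\equiv\lambda$, then $\frac{n+1}2\le\lambda t_n^2\le\frac n2+O(\log n)$. In this case $\theta_k=2\sqrt\lambda\,t_k$ satisfies $\theta_{k+1}=\theta_k+1/\theta_k$ for $k\ge1$. The same recursion governs the last iterate of the subgradient method in the work of Zamani and Glineur [25].

The lower bounds use three further facts.

**Proposition 2.2.** *Let $Y$ be a Banach space, $F\subset Y^*$ a finite-dimensional subspace, $\ell\in F^*$ and $\delta>0$. Then there is $y\in Y$ with $\|y\|\le\|\ell\|+\delta$ and $\langle\psi,y\rangle=\ell(\psi)$ for all $\psi\in F$.*

Proof: This is Helly's theorem; see [14]. □

**Proposition 2.3.** *Let $X$ be nonreflexive, $N\in\mathbb N$ and $\vartheta\in(0,1)$. Then there are $e_1,\dots,e_N\in X$ and $g_1,\dots,g_N\in X^*$, all of norm at most $1$, such that $\langle g_i,e_j\rangle\ge\vartheta$ for $j\le i$ and $\langle g_i,e_j\rangle\le-\vartheta$ for $j>i$.*

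Proof: The result is due to James [7] and to Schäffer and Sundaresan [22]. For this formulation see Theorem 1 and formulas (2), (3) in [24]. □

**Proposition 2.4.** *Every finite monotone set $M\subset X\times X^*$ is contained in the graph of a maximal monotone operator of class (NI).*

Proof: Let $E$ be the span of the first components of $M$. Let $S:E\to\mathcal P(E^*)$ be a maximal monotone extension of $\{(x,\eta|_E):(x,\eta)\in M\}$. Define the monotone operator $T$ by
$$G(T)=\{(x,\eta)\in E\times X^*:\eta|_E\in S(x)\}.$$
If $x^{**}\notin E=E^{\perp\perp}$, the infimum in (4) is $-\infty$, because any element of $E^\perp$ may be added to $y^*$. If $x^{**}\in E$ and the infimum is nonnegative, the Hahn–Banach theorem and the maximality of $S$ give $(x^{**},x^*)\in G(T)$, so the infimum is $0$. Thus $T$ is maximal and satisfies (4). □

## 3 Bregman steps for convex optimization

We use a resisting oracle in the manner of Nemirovski and Yudin [16]: the objective function is built while the method runs. After each request the minimizer is moved slightly, in a direction along which the regularizing term grows faster than the objective can decrease.

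**Proposition 3.1.** *Let $X$ be nonreflexive and $0<c<\lambda$. Consider a deterministic method using Bregman steps with parameters $\lambda_k\ge\lambda$.*

*i) If the method performs $n$ steps, there are a Lipschitz convex function $f:X\to\mathbb R$ with a minimizer in the unit ball, and valid answers $(x_k,\eta_k)$ for $T=\partial f$, such that $d(0,\partial f(x))\ge c$ for $x=x_1,\dots,x_n,\hat x$.*

*ii) If $X$ contains $\ell_1$ isometrically and the method performs infinitely many steps, there are such a function and such answers with $d(0,\partial f(x_k))\ge c$ for all $k$.*

Proof: i) Choose $L\in(c,\lambda)$ and $\delta\in(0,\frac14)$ with
$$\kappa:=\lambda(1-3\delta)(1-\delta)-L>0.$$
Choose a strictly decreasing sequence $L=c_0>c_1>\cdots$ with all $c_k>c$. Define
$$s_0=1-\delta,\qquad r_k=\delta s_k,\qquad s_k=\frac{(c_{k-1}-c_k)\,r_{k-1}}{2L},\qquad S_k=\sum_{j=0}^ks_j .$$
Then $s_k+r_k<r_{k-1}$, and hence $S_k+r_k\le s_0+r_0<1$.

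Apply Proposition 2.3 with $N=2^{n+1}$ and $\vartheta=1-r_{n+1}$. We select vectors $y_0,\dots,y_{n+1}$ by bisection, starting from $y_0=e_1$ and $I_0=\{1,\dots,N\}$. Let $j$ be the first element of the upper half of $I_{k-1}$. We may take either $y_k=e_j$, with $I_k$ the upper half, or $y_k=-e_j$, with $I_k$ the lower half. Whatever the choices, $\langle g_i,y_l\rangle\ge\vartheta$ for $i\in I_k$ and $l\le k$. Therefore $z_k=\sum_{l=0}^ks_ly_l$ satisfies
$$S_k-r_k\le\vartheta S_k\le\|z_k\|\le S_k. \tag{8}$$
The open balls $B_k$ with center $z_k$ and radius $r_k$ are nested.

Put $b_0=0$, $b_k=b_{k-1}+Ls_k$ and
$$f_k(x)=\max_{0\le l\le k}\{b_l+c_l\|x-z_l\|\}.$$
Each $f_k$ is convex and $L$-Lipschitz. By induction $f_k(z_k)=b_k$, because $f_{k-1}(z_k)\le b_{k-1}+Ls_k$. For $x\notin B_{k-1}$,
$$b_k+c_k\|x-z_k\|\le b_{k-1}+2Ls_k+c_k\|x-z_{k-1}\|\le b_{k-1}+c_{k-1}\|x-z_{k-1}\|,$$
so that
$$f_k=f_{k-1}\quad\text{outside }B_{k-1}. \tag{9}$$

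When the method submits $(w_k^*,\varepsilon_k)$, choose the sign of $y_k$ so that $\langle w_k^*,y_k\rangle\le0$. Answer with a solution $(x_k,\eta_k)$ of the Bregman step for $\partial f_k$, using a tolerance $\varepsilon\le\varepsilon_k$ with $\lambda_k\varepsilon<\kappa s_k$. Such a solution exists by Proposition 2.1.

We claim that $x_k\notin B_k$. Otherwise, with $x'=x_k-s_ky_k$, (8) gives $\|x_k\|\ge S_k-2r_k$ and $\|x'\|\le S_{k-1}+r_k$. Consequently
$$h(x_k)-h(x')\ge(s_k-3r_k)S_{k-1}\ge(1-3\delta)(1-\delta)s_k.$$
On the other hand, $w_k^*-\eta_k\in\lambda_kJ_\varepsilon(x_k)$ and $\|\eta_k\|\le L$ imply
$$\lambda_k\,[h(x_k)-h(x')-\varepsilon]\le\langle w_k^*-\eta_k,s_ky_k\rangle\le Ls_k.$$
Together these give $\kappa s_k\le\lambda_k\varepsilon$, a contradiction.

Once $\hat x$ is known, choose the sign of $y_{n+1}$ so that $z:=z_{n+1}\ne\hat x$, and let $f=f_{n+1}$. We have $f\ge f_k$, and $f(x_k)=f_k(x_k)$ by (9). Hence $\eta_k\in\partial f(x_k)$, and all the answers are valid for $\partial f$. Moreover
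$$f(x)\ge f(z)+c\|x-z\|\qquad\forall x\in X. \tag{10}$$
Thus $z$ minimizes $f$, and every subgradient of $f$ at a point other than $z$ has norm at least $c$. Since $z\in B_k$, no $x_k$ equals $z$.

ii) Let $e_0,e_1,\dots$ be the unit vector basis of an isometric copy of $\ell_1$. Repeat the construction with $y_0=e_0$ and $y_k=\pm e_k$. Now $\|z_k\|=S_k$ for all $k$, so it can be continued indefinitely. Put $z=\lim z_k$ and $f=\sup f_k$. Then $f$ is finite, convex and $L$-Lipschitz, $f(z)=\lim b_k$, and (10) holds. Also $\|z-z_k\|\le s_{k+1}+r_{k+1}<r_k$, so $z\in B_k$ for all $k$. We conclude as in (i). □

**Theorem 3.2.** *If $X$ is nonreflexive, then $\rho_n^B(X)=\min_{k\le n}\lambda_k$. The value is unchanged if only subdifferentials of Lipschitz convex functions are admitted.*

Proof: Let $\lambda=\min_{k\le n}\lambda_k$. The lower bound is Proposition 3.1(i). For the upper bound, take $w^*=0$ in a step whose parameter is $\lambda$, and output the point obtained. This is a Tikhonov step. If $(x,\eta)$ is the answer and $z$ is a zero with $\|z\|\le1$, then (3) and monotonicity give
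$$\frac{\|\eta\|^2}{\lambda}-\|\eta\|\sqrt{2\varepsilon}-\lambda\varepsilon\le\langle-\eta,x\rangle\le\langle-\eta,z\rangle\le\|\eta\|.$$
The resulting bound on $\|\eta\|$ tends to $\lambda$ as $\varepsilon\to0$. □

Up to a shift of indices, Algorithm B of [6] is the method with Bregman steps given by $w_k^*=\lambda_k\xi_{k-1}$ and $\xi_k=\xi_{k-1}-\eta_k/\lambda_k$. The open problem stated there as formula (38) is whether $\|\xi_k-\xi_{k-1}\|\to0$.

**Corollary 3.3.** *Let $X$ contain $\ell_1$ isometrically, as $\ell_1$, $\ell_\infty$ and $L^\infty[0,1]$ do, and let $\lambda_k\equiv\lambda$. For every starting pair and all positive tolerances, there are a Lipschitz convex function $f$ with a minimizer and a run of Algorithm B of [6] for $T=\partial f$ such that $\|\xi_k-\xi_{k-1}\|\ge\frac12$ for all $k\ge1$.*

Proof: Take $c=\lambda/2$ in Proposition 3.1(ii). □

## 4 Metric steps for finding zeroes of monotone operators

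In this section $X$ is an arbitrary Banach space and $T$ is maximal monotone of class (NI). The following method, which we call Algorithm C, is Halpern's iteration for the metric resolvent with weights adapted to (6). It uses positive sequences $\{\lambda_k\}$ and $\{\varepsilon_k\}$.

**Initialization**

Choose $x_0\in X$.

**Iterative step**

For $k\ge1$, set
$$\beta_k=\min\Big\{1,\frac2{1+q_k}\Big\},\qquad w_k=(1-\beta_k)x_{k-1}+\beta_kx_0,$$
and find $(x_k,\eta_k)\in G(T)$ such that
$$-\eta_k\in\lambda_kJ_{\varepsilon_k}(x_k-w_k). \tag{11}$$

The iterates exist by Proposition 2.1. Their analysis uses no nonexpansiveness. It rests on the following inequality, whose proof needs only monotonicity between consecutive iterates.

**Proposition 4.1.** *Put $m_k=t_k^2\|\eta_k\|$ and $\Sigma_k=\sum_{j=1}^k\big(m_j\sqrt{2\varepsilon_j}+2\lambda_j^2t_j^4\varepsilon_j\big)$. Then, for all $k\ge1$,*
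$$t_k^2\,\langle\eta_k,x_0-x_k\rangle\ge m_k^2-\Sigma_k. \tag{12}$$

Proof: After a translation, $x_0=0$. Write $\phi_k=-\eta_k$, $a_k=\|\phi_k\|$ and $\gamma_k=\langle\phi_k,x_k\rangle$. We argue by induction, dropping the index $k$ from $\lambda_k,\varepsilon_k,q_k,\beta_k$. Let $u=x_k-w_k$ and $\nu=\lambda\|u\|$.

Suppose first that $q\le1$, as happens for $k=1$. Then $\beta=1$, $u=x_k$ and $t_k^2=1/\lambda$. By (3), $\gamma_k\ge a_k^2/\lambda-a_k\sqrt{2\varepsilon}-\lambda\varepsilon$, which implies (12).

Now let $q>1$. Then
$$\frac1\beta=\frac{q+1}2,\qquad t_k^2=\frac{(q+1)^2}{4\lambda q},\qquad\frac1\beta\le2\lambda t_k^2,\qquad(1-\beta)\frac{t_k^2}{t_{k-1}^2}=1-\frac1{q^2}. \tag{13}$$
Since $x_k-x_{k-1}=u-\beta x_{k-1}$, monotonicity gives $\langle\phi_k-\phi_{k-1},u-\beta x_{k-1}\rangle\le0$. Therefore
$$\beta\langle\phi_k,x_{k-1}\rangle\ge\langle\phi_k,u\rangle-\frac{a_{k-1}\nu}\lambda+\beta\gamma_{k-1}.$$
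Substituting this into $\gamma_k=\langle\phi_k,u\rangle+(1-\beta)\langle\phi_k,x_{k-1}\rangle$, we obtain
$$\gamma_k\ge\frac1\beta\langle\phi_k,u\rangle+(1-\beta)\Big[\gamma_{k-1}-\frac{a_{k-1}\nu}{\lambda\beta}\Big].$$
By the induction hypothesis, the bracket is at least
$$t_{k-1}^2a_{k-1}^2-\frac{a_{k-1}\nu}{\lambda\beta}-\frac{\Sigma_{k-1}}{t_{k-1}^2}\ \ge\ -\frac{\nu^2}{\lambda\beta^2q}-\frac{\Sigma_{k-1}}{t_{k-1}^2}.$$
Using (3) and (13),
$$\begin{aligned}
\gamma_k&\ge\frac{q+1}{4\lambda}(a_k^2+\nu^2)-\frac{q^2-1}{4\lambda q}\,\nu^2-\frac{\lambda\varepsilon}\beta-\frac{\Sigma_{k-1}}{t_k^2}\\
&=\frac{q+1}{4\lambda}\Big(a_k^2+\frac{\nu^2}q\Big)-\frac{\lambda\varepsilon}\beta-\frac{\Sigma_{k-1}}{t_k^2}\\
&\ge t_k^2a_k^2-a_k\sqrt{2\varepsilon}-2\lambda^2t_k^2\varepsilon-\frac{\Sigma_{k-1}}{t_k^2}.
\end{aligned}$$
The last line uses the third inequality of (3) and $q+1\le2q$. Multiplication by $t_k^2$ gives (12). □

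**Theorem 4.2.** *Let $X$ be any Banach space and $T$ a maximal monotone operator of class (NI) with a zero $z$. Put $R=\|z-x_0\|$ and*
$$\Delta_k=\sum_{j=1}^k\sqrt{2\varepsilon_j}+\Big(2\sum_{j=1}^k\lambda_j^2t_j^4\varepsilon_j\Big)^{1/2}.$$
*Then Algorithm C satisfies, for all $k\ge1$,*
$$\|\eta_k\|\le\frac{R+\Delta_k}{t_k^2},\qquad\|x_k-x_0\|\le2R+4\Delta_k. \tag{14}$$
*In particular $\rho_n^M(X)\le1/t_n^2$. If $\{\lambda_k\}$ is bounded above and $\sum_k\varepsilon_k<\infty$, then $\|\eta_k\|\to0$.*

Proof: Write $\Delta_k=A+C$, where $A$ is the first sum, and let $M=\max_{j\le k}m_j$. By monotonicity,
$$\langle\eta_j,x_0-x_j\rangle\le\langle\eta_j,x_0-z\rangle\le R\|\eta_j\|.$$
So (12) gives $m_j^2\le Rm_j+\Sigma_j$, and hence $M^2\le(R+A)M+C^2$. This implies $M\le R+A+C$, the first estimate in (14).

The inequality $1/\beta_j\le2\lambda_jt_j^2$ holds in both cases of (6). By (3), the vector $u_j=x_j-w_j$ therefore satisfies
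$$\frac{\|u_j\|}{\beta_j}\le2m_j+2\lambda_jt_j^2\sqrt{2\varepsilon_j}\le2M+2C\qquad(j\le k).$$
Since $x_j-x_0=(1-\beta_j)(x_{j-1}-x_0)+\beta_j(u_j/\beta_j)$, the second estimate follows by induction.

Taking $x_0=0$ and letting the tolerances tend to zero gives $\rho_n^M(X)\le1/t_n^2$.

Finally, suppose $\lambda_k\le\hat\lambda$ and $\sum_k\varepsilon_k<\infty$. Then $t_k^2\ge k/(2\hat\lambda)$ by (7), and $A=O(\sqrt k)$ by the Cauchy–Schwarz inequality. Also $C^2/t_k^4\le2\hat\lambda^2\sum_{j\le k}(t_j/t_k)^4\varepsilon_j\to0$ by dominated convergence. Hence $(R+\Delta_k)/t_k^2\to0$. □

Thus the residuals vanish under the assumptions on $\lambda_k$ and $\varepsilon_k$ that [6] makes for convex minimization. If $\{\Delta_k\}$ is bounded, then the iterates are bounded and $\|\eta_k\|=O(1/\Lambda_k)$, so it suffices that $\sum_k1/\lambda_k=\infty$.

In that case, if $X$ is the dual of a separable space, $\{x_k\}$ has weak* cluster points. They are zeroes of $T$ provided that $0\in T(\bar x)$ whenever $y_k\to\bar x$ weak* and $d(0,T(y_k))\to0$. This holds for $T=\partial f$ with $f$ weak* lower semicontinuous. For general $T$ it has to be assumed, despite Proposition 2.2 of [6]. Indeed, the unit vectors of $\ell_1=c_0^*$ minimize $f(x)=|1-\sum_ix_i|$, and their weak* limit $0$ does not.

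## 5 Optimality of the method

The lower bound of [18] in Hilbert spaces relies on orthogonality. Here each answer will instead be obtained from a finite-dimensional complementarity problem, which is solvable for every norm.

Call a finite family $(x_j,\phi_j)$ in $X\times X^*$ *balanced* if
$$\langle\phi_j,x_j\rangle=1,\qquad\langle\phi_i,x_j\rangle+\langle\phi_j,x_i\rangle\ge2\qquad\text{for all }i,j. \tag{15}$$
The pairs $(x_j,-\phi_j)$ then form a monotone set. This set remains monotone after adding $(z,0)$, provided that $\langle\phi_j,z\rangle\ge1$ for all $j$. We first show that every request can be answered while keeping the family balanced.

**Proposition 5.1.** *Let $(x_j,\phi_j)_{j<k}$ be balanced, possibly empty, and let $w\in X$, $w^*\in X^*$ and $\lambda,\varepsilon>0$. Let $g\in X^*$ have norm at most $1$ and vanish at $w,x_1,\dots,x_{k-1}$. Put $F=\operatorname{span}\{w^*,\phi_1,\dots,\phi_{k-1},g\}$, and assume that some linear functional on $F$ is strictly positive at $\phi_1,\dots,\phi_{k-1},g$.*

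*Then there are $x\in X$ and $p_1,\dots,p_{k-1},b\ge0$ such that, with*
$$\phi=\sum_{j<k}p_j\phi_j+bg,\qquad v=w^*+\phi,\qquad a=\|v\|,\qquad P=\sum_{j<k}p_j,$$
*the following statements hold.*

*i) The family remains balanced after adding $(x,\phi)$, and $v\in\lambda J_\varepsilon(x-w)$.*

*ii) $\lambda\langle v,x-w\rangle=a^2$, and $\lambda\langle\psi,x-w\rangle\le a\|\psi\|$ for all $\psi\in F$.*

*iii) $(1-P)^2\le b\,\langle g,x-w\rangle\le ab/\lambda$.*

Proof: For any $\pi=(p_1,\dots,p_{k-1},b)\in\mathbb R^k_+$, define $\phi,v,a,P$ as in the statement, and let
$$U(\pi)=\{u\in F^*:\lambda\|u\|\le a,\ \lambda u(v)=a^2\}.$$
To $u\in U(\pi)$ associate the vector $\omega\in\mathbb R^k$ given by
$$\omega_j=\langle\phi,x_j\rangle+\langle\phi_j,w\rangle+u(\phi_j)-2\quad(j<k),\qquad\omega_k=\langle\phi,w\rangle+u(\phi)-1.$$
Let $\Gamma(\pi)$ be the set of these vectors. The map $\Gamma$ has nonempty convex values and closed graph, and it is bounded on bounded sets.

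By (15) and the choice of $g$,
$$\sum_{j<k}p_j\langle\phi,x_j\rangle=\sum_{i,j<k}p_ip_j\langle\phi_i,x_j\rangle\ge P^2,\qquad\sum_{j<k}p_j\big[\langle\phi_j,w\rangle+u(\phi_j)\big]=\omega_k+1-b\,u(g).$$
It follows that
$$\sum_{j<k}p_j\omega_j\ge(1-P)^2+\omega_k-b\,u(g). \tag{16}$$
Since $u(g)\le a/\lambda$, this gives $\pi\cdot\omega\ge(1+b)(\omega_k-a/\lambda)$. Furthermore
$$\omega_k\ge\frac{a^2-a\|w^*\|}\lambda-(a+\|w^*\|)\|w\|-1,$$
so $\pi\cdot\omega>0$ once $a$ is large enough. The positivity assumption gives $\|\phi\|\ge c(P+b)$ for some $c>0$. Hence there is $N>0$ such that $\pi\cdot\omega>0$ whenever $P+b=N$ and $\omega\in\Gamma(\pi)$.

Let $K=\{\pi\in\mathbb R^k_+:P+b\le N\}$. Apply Kakutani's fixed point theorem, on the product of $K$ with a closed ball containing $\Gamma(K)$, to the map
$$(\pi,\omega)\mapsto\Big(\operatorname*{argmin}_{\pi'\in K}\pi'\cdot\omega\Big)\times\Gamma(\pi).$$
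We obtain $\pi\in K$ and $\omega\in\Gamma(\pi)$, coming from some $u\in U(\pi)$, such that $(\pi'-\pi)\cdot\omega\ge0$ for all $\pi'\in K$. The choice $\pi'=0$ gives $\pi\cdot\omega\le0$, so $P+b<N$. Consequently $\omega\ge0$, and therefore $p_j\omega_j=0$ for $j<k$ and $b\,\omega_k=0$.

The left side of (16) is thus zero. If $b>0$ then $\omega_k=0$. If $b=0$ then (16) gives $\omega_k\le0$, so again $\omega_k=0$. Now (16) reads $(1-P)^2\le b\,u(g)$.

By Proposition 2.2, $u$ is represented on $F$ by a vector $\tilde u\in X$ with $\|\tilde u\|^2\le a^2/\lambda^2+2\varepsilon$. Since $\lambda\langle v,\tilde u\rangle=a^2$, this means that $v\in\lambda J_\varepsilon(\tilde u)$. Put $x=w+\tilde u$. The relations $\omega_j\ge0$ and $\omega_k=0$ say that the enlarged family is balanced, and (ii) and (iii) are the properties of $u$ already established. □

We say that $\tau>0$ is *attainable in $m$ steps* if any $m$ successive requests $(w_k,w_k^*,\varepsilon_k)$ can be answered, each without knowledge of the later ones, by pairs $(x_k,-\phi_k)$ such that:

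- $w_k^*+\phi_k\in\lambda_kJ_{\varepsilon_k}(x_k-w_k)$ for all $k\le m$;
- the family $(x_k,\phi_k)_{k\le m}$ is balanced;
- some $z\in X$ with $\|z\|\le\tau$ satisfies $\langle\phi_k,z\rangle\ge1$ for all $k\le m$.

We say that $\tau$ is *attainable in $m$ metric steps* if this is possible for requests with $w_k^*=0$.

**Proposition 5.2.** *If $\tau$ is attainable in $n+1$ steps for some choice of $\lambda_{n+1}$, then $\rho_n(X)\ge1/\tau^2$. The same holds for metric steps and $\rho_n^M(X)$.*

Proof: Answer the $n$ requests of a given method as in the definition. When it outputs $\hat x$, answer the additional request $(\hat x,0,\varepsilon)$. By Proposition 2.4, there is a maximal monotone $T$ of class (NI) whose graph contains $(z,0)$ and all the pairs $(x_k,-\phi_k)$. All answers are valid for $T$, and $\|\phi_{n+1}\|\ge1/\tau$.

Let $\eta\in T(\hat x)$, $u=x_{n+1}-\hat x$ and $\lambda=\lambda_{n+1}$. By monotonicity and (3),
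$$\frac{\|\eta\|^2}{2\lambda}+\frac\lambda2\|u\|^2\ge\langle-\eta,u\rangle\ge\langle\phi_{n+1},u\rangle\ge\frac{\|\phi_{n+1}\|^2}{2\lambda}+\frac\lambda2\|u\|^2-\lambda\varepsilon.$$
Thus $\|\eta\|^2\ge\tau^{-2}-2\lambda^2\varepsilon$. Since $\varepsilon$ is arbitrary, the worst-case residual of the method for the radius $\tau$ is at least $1/\tau$. Rescaling to radius $1$ gives the result. □

By (7), $t_{n+1}\to t_n$ and $\Lambda_{n+1}\to\Lambda_n$ as $\lambda_{n+1}\to\infty$, so the additional step costs nothing. We can now prove the second equality in (2).

**Theorem 5.3.** *If $X$ is nonreflexive, then $\rho_n^M(X)=1/t_n^2$ for all $n$ and all positive $\lambda_1,\dots,\lambda_n$.*

Proof: By Theorem 4.2 and Proposition 5.2, it suffices to show that, for every $m$, every $\tau>t_m$ is attainable in $m$ metric steps.

Fix $\vartheta\in(0,1)$. As in James's characterization of reflexivity [8], use Riesz's lemma to choose $\zeta\in X^{**}$ with $\|\zeta\|=1$ and $d(\zeta,X)>\vartheta$. We construct balanced answers satisfying
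$$\langle\zeta,\phi_j\rangle\ge\vartheta\|\phi_j\|,\qquad t_j\|\phi_j\|\ge\vartheta^j. \tag{17}$$

Suppose that this has been done for $j<k$, and let $E=\operatorname{span}\{w_k,x_1,\dots,x_{k-1}\}$. The norm of $\zeta$ on $E^\perp$ equals $d(\zeta,E)>\vartheta$. Hence there is $g\in E^\perp$ with $\|g\|\le1$ and $\langle\zeta,g\rangle\ge\vartheta$. Since $\zeta$ is strictly positive at $\phi_1,\dots,\phi_{k-1},g$, Proposition 5.1 provides the next pair $(x_k,\phi_k)$. Here $a=\|\phi_k\|>0$, because $w_k^*=0$ and $\langle\phi_k,x_k\rangle=1$.

Put $A=\sum_{j<k}p_j\|\phi_j\|+b$. Then
$$\vartheta A\le\langle\zeta,\phi_k\rangle\le a\le A,$$
which proves the first inequality of (17) for $j=k$. Write $b=\sigma^2A$ with $\sigma\in[0,1]$. By (17) and Proposition 5.1(iii),
$$\vartheta^{k-1}P\le t_{k-1}\sum_{j<k}p_j\|\phi_j\|=(1-\sigma^2)\,t_{k-1}A,\qquad1-P\le\sqrt{\frac{ab}{\lambda_k}}\le\frac{\sigma A}{\sqrt{\lambda_k}}.$$
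Multiply the second inequality by $\vartheta^{k-1}$, add the first, and use (1):
$$\vartheta^{k-1}\le A\Big[(1-\sigma^2)\,t_{k-1}+\frac\sigma{\sqrt{\lambda_k}}\Big]\le A\,t_k\le\frac{a\,t_k}\vartheta.$$
This completes the induction.

By (17), $\langle\zeta,\phi_j\rangle\ge\vartheta^{m+1}/t_m$ for all $j\le m$. Proposition 2.2 yields $z\in X$ with $\|z\|\le t_m\vartheta^{-m-2}$ and $\langle\phi_j,z\rangle\ge1$ for all $j\le m$. Since $\vartheta$ can be taken arbitrarily close to $1$, the proof is complete. □

The same construction shows that Algorithm C is optimal within a factor $2$, among methods with metric steps, in every infinite-dimensional space. This extends the Hilbert space lower bound of [18].

**Theorem 5.4.** *If $X$ is infinite-dimensional, then $1/\Lambda_n\le\rho_n^M(X)\le1/t_n^2\le2/\Lambda_n$.*

Proof: In view of Theorem 4.2, (7) and Proposition 5.2, it suffices to show that every $\tau>\sqrt{\Lambda_m}$ is attainable in $m$ metric steps.

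Fix $\delta>0$. By Dvoretzky's theorem (see [3], [15]), $X^*$ has a subspace $V$ of dimension $2m$ with an inner product $(\cdot,\cdot)$ whose norm satisfies $\|\psi\|\le|\psi|\le\sqrt{1+\delta^2}\,\|\psi\|$.

At step $k$ choose $g_k\in V$ with $|g_k|=1$, orthogonal to $g_1,\dots,g_{k-1}$ and vanishing at $w_k,x_1,\dots,x_{k-1}$. This imposes at most $2m-1$ linear conditions. Put $G_k=g_1+\dots+g_k$. Inductively, each $\phi_j$ is a nonzero combination of $g_1,\dots,g_j$ with nonnegative coefficients. So $(G_k,\cdot)$ satisfies the positivity assumption of Proposition 5.1, which we apply with $g=g_k$ to obtain $(x_k,\phi_k)$.

Let $y\in F$ represent the functional $\psi\mapsto\lambda_k\langle\psi,x_k-w_k\rangle$ on $F$ with respect to the inner product. By Proposition 5.1(ii), $|y|\le a$ and $(y,\phi_k)=a^2$. Hence $|y-\phi_k|^2\le\delta^2a^2$, and so $(y,g_k)\le b+\delta a$. Since $a\le|\phi_k|\le(G_k,\phi_k)$, Proposition 5.1(iii) gives
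$$1-P\le\frac{b+\delta a}{\sqrt{\lambda_k}}\le\frac{(g_k+\delta G_k,\phi_k)}{\sqrt{\lambda_k}}. \tag{18}$$

Let $\ell_k=\sum_{j\le k}(g_j+\delta G_j)/\sqrt{\lambda_j}$. We claim, by induction, that $(\ell_k,\phi_j)\ge1$ for $j\le k$. For $j<k$ this follows from $(\ell_k-\ell_{k-1},\phi_j)\ge0$. For $j=k$ it follows from $(\ell_{k-1},\phi_k)\ge P$ and (18).

The functional $(\ell_m,\cdot)$ has norm at most $\sqrt{1+\delta^2}\,(1+\delta m)\sqrt{\Lambda_m}$ on $(V,\|\cdot\|)$. It remains to apply Proposition 2.2 and let $\delta\to0$. □

Our last result shows that no bound better than $1/t_n^2$ holds in all Banach spaces, even for the general steps (5).

**Theorem 5.5.** *For all $n$ and all positive $\lambda_1,\dots,\lambda_n$, one has $\rho_n(\ell_1)=1/t_n^2$.*

Proof: Let $X=\ell_1$ and $\vartheta\in(0,1)$. As before, it suffices to show that every $\tau>t_m$ is attainable in $m$ steps.

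Limits along distinct free ultrafilters on $\mathbb N$ are distinct point masses in $X^{**}=C(\beta\mathbb N)^*$, singular with respect to every element of $X$. At step $k$, take $k+1$ such functionals not used before. In their span choose $d_k$ of norm $1$ that vanishes at $w_k^*,\phi_1,\dots,\phi_{k-1}$. Then
$$\Big\|x+\sum_{j\le k}\alpha_jd_j\Big\|=\|x\|+\sum_{j\le k}|\alpha_j|\qquad(x\in X,\ \alpha_j\in\mathbb R). \tag{19}$$
Put $\zeta_k=\sum_{j\le k}(t_j-t_{j-1})d_j$, so that $\|\zeta_k\|=t_k$. We construct balanced answers with $\langle\zeta_k,\phi_j\rangle\ge\vartheta$ for $j\le k$. For $j<k$ this is inherited from the previous step, by the choice of $d_k$.

By (19) and Proposition 2.2 with $Y=X^*$, there is $g\in X^*$ with $\|g\|\le1$ that vanishes at $w_k,x_1,\dots,x_{k-1}$ and satisfies $\langle d_j,g\rangle=\vartheta^2$ for $j\le k$. The functional $\zeta_k$ is strictly positive at $\phi_1,\dots,\phi_{k-1},g$. Apply Proposition 5.1 with tolerance $\varepsilon_k/2$, and call the resulting pair $(x_k,\phi)$. Since $a\ge\langle d_k,v\rangle=\vartheta^2b$, we can write $\vartheta^2b=\sigma^2a$ with $\sigma\in[0,1]$. Proposition 5.1(iii) then gives
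$$\vartheta(1-P)\le\frac{\sigma a}{\sqrt{\lambda_k}}. \tag{20}$$

Using (19) and Proposition 2.2 again, choose $v'\in X^*$ that agrees with $v$ at $w_k,x_1,\dots,x_k,d_1,\dots,d_{k-1}$ and satisfies $\langle d_k,v'\rangle=a$. Its norm can be taken so close to $a$ that $v'\in\lambda_kJ_{\varepsilon_k}(x_k-w_k)$. Set $\phi_k=v'-w_k^*$. Since $\phi_k$ and $\phi$ agree at $x_1,\dots,x_k$, the family is still balanced. By (1) and (20),
$$\begin{aligned}
\langle\zeta_k,\phi_k\rangle&=\langle\zeta_{k-1},\phi\rangle+(t_k-t_{k-1})\,a\\
&\ge\vartheta P+a\big[t_k-(1-\sigma^2)\,t_{k-1}\big]\ \ge\ \vartheta P+\frac{\sigma a}{\sqrt{\lambda_k}}\ \ge\ \vartheta .
\end{aligned}$$
Finally, Proposition 2.2 applied to $\zeta_m/\vartheta$ gives the required $z$, with $\|z\|\le t_m/\vartheta^2$. Let $\vartheta\to1$. □

The lower bounds above concern deterministic methods. The unfavorable operator depends on the method and, except in Proposition 3.1(ii) and Corollary 3.3, on $n$. We do not know whether randomization changes the values in (2). It also remains open to locate $\rho_n^M(X)$ within the interval of Theorem 5.4 for reflexive spaces such as $L^p[0,1]$, $1<p<\infty$, $p\ne2$.
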